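# OBVIOUSLY TRUTHFUL PROCUREMENT FROM MULTI-TIER PROVIDERS: TIGHT DETERMINISTIC BOUNDS UNDER BUDGET CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform with a hard budget buys from providers that each offer up to $L$ service tiers, with a separate private cost for every tier. With one tier, deterministic clock auctions achieve a constant approximation and make honesty obviously dominant. We show that this combination fails as tiers are added, and we determine the loss. For additive values, no deterministic, individually rational, budget-feasible, obviously strategyproof mechanism has worst-case ratio below $L+1$, however small individual costs are relative to the budget. Our descending-menu auction, TIDE, attains this ratio in the small-cost limit. Whenever every tier costs at most half the budget, the optimal ratio is $\Theta(\min\{L,\log(1/\alpha)/\log\log(1/\alpha)\})$ for small $\alpha$, where $\alpha$ is the ratio of the lowest quality to the highest. In the same markets, a constant ratio is possible if either determinism or obviousness is dropped. For unknown linear contextual qualities, TIDE gives sublinear approximate regret without an oracle assumption. When costs may vary across rounds, its approximation factor is optimal in the small-cost limit among deterministic policies that are obviously strategyproof in each round.

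## 1 INTRODUCTION

LLM providers sell the same service at several levels of quality, and each provider knows better than the buyer what those levels cost. Anonymous (2027) model this as budget-feasible procurement with vector-valued costs in a bounded range $[0,\hat c]$. Their deterministic mechanism, TRIP, gives each provider a menu computed from its competitors' sealed bids. They certify a ratio of order $1/\alpha$ on instances where enough of the budget happens to be spent at suitable rates. They also prove a lower bound of $1/\alpha$.

Both results leave room. The lower bound uses a cost above the budget $B$, so it does not apply to markets of small providers. The certificate can fail in exactly those markets. For example, take more than $k$ identical single-tier providers of cost $B/k$. TRIP caps every payment at $B/(k+2)$ and buys nothing.

The incentive guarantee could also be stronger. A provider facing TRIP has to reason that its report cannot move its own menu. An *obviously strategyproof* (OSP) mechanism needs no such reasoning: at every decision, the worst outcome of honesty is at least as good as the best outcome of deviating (Li, 2017). OSP also excludes joint deviations that strictly benefit every member of a coalition. With one tier per provider, it costs only a constant factor.

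We ask how far deterministic multi-tier procurement can be improved in both respects at once. Our contributions are the following.

(1) We prove that deterministic, individually rational, budget-feasible OSP mechanisms cannot beat ratio $L+1$. The bound holds for every cost cap $\hat c>0$, with identical public tiers, costs that are nondecreasing in the tier, and unlimited computation.

(2) For $\hat c\le B/2$, we give a deterministic OSP auction with ratio $1+(1+O(\sqrt{\hat c/B}))L$ on every cost profile. A second variant has ratio $O(\log(1/\alpha)/\log\log(1/\alpha))$ for any number of tiers. Our lower bound matches this order too.

(3) We deduce an unbounded separation. For $\hat c\le B/2$, deterministic sealed-bid mechanisms and randomized OSP mechanisms both achieve constant ratios.

(4) Under the same cost cap, we remove the oracle assumption from the regret guarantee of Anonymous (2027). With costs that vary across rounds, every factor above $1/(L+1)$ forces linear approximate regret on deterministic policies that are OSP in each round.

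**Related Work** *Budget feasibility.* Singer (2010) introduced the problem. For scalar costs and additive values, Anari et al. (2014) obtain the optimal large-market ratio $e/(e-1)$, and Gravin et al. (2020) obtain a deterministic ratio of 3 in general markets. Balkanski et al. (2022) observe that the latter mechanism is a clock auction, and give a deterministic 4.75-approximate clock auction for monotone submodular values. Han & Lu (2026) improve this to 3.796.

*Several service levels.* Chan & Chen (2014) and Amanatidis et al. (2023) study sellers with several units and one private parameter. The closest work on vector costs is Neogi et al. (2025). They prove impossibilities caused by a dominant seller, and give randomized constant approximations to a benchmark that discounts that seller. Our obstruction has a different source, since it persists when every seller is negligible.

*Obvious strategyproofness.* Bade & Gonczarowski (2017) and Ron (2024) prove limits on deterministic OSP welfare maximization in multi-item auctions. Ron & Schoepflin (2025) show that randomization circumvents several of them. Those problems have no cap on total payments, which is what drives our bound. TIDE borrows the idea of securing service one level at a time from clinching auctions (Ausubel, 2004) and multi-level deferred acceptance (Gkatzelis et al., 2017). It borrows a growing value target from Balkanski et al. (2022). We know of no earlier tight bounds for OSP budget-feasible procurement with vector costs.

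## 2 Problem Formulation

**Tiers and private costs.** Provider $i\in[n]$ offers tiers $1,\dots,L_i$, where $L_i\le L$, with public qualities $0<\mu_{i,1}\le\dots\le\mu_{i,L_i}$. Its type is a cost vector $c_i\in[0,\hat c]^{L_i}$. Tier 0 means no trade and has zero quality, cost and payment. Put
$$\xi=\hat c/B,\qquad \alpha=\mu_{\min}/\mu_{\max},\qquad \Lambda=\max\{e,\ln(1/\alpha)\},$$
where $\mu_{\min}$ and $\mu_{\max}$ are the smallest and largest positive qualities.

**Allocation, payments, and budget.** A deterministic mechanism is a rooted tree. Each internal node belongs to one provider and partitions that provider's remaining types among its children. Every profile reaches a leaf after finitely many moves. The profiles reaching a node $x$ form a nonempty product $\prod_iX_i(x)$, and we call the types in $X_i(x)$ *compatible* with $x$. Sequential trees with perfect information are without loss of generality for deterministic OSP mechanisms (Bade & Gonczarowski, 2017; Ron, 2024).

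A leaf $y$ specifies a tier $a_i$ and a payment $p_i\ge0$ for each provider. It gives type $c$ the utility $u_i(c,y)=p_i-c(a_i)$. A mechanism is *admissible* if every leaf is budget feasible, meaning $\sum_ip_i\le B$, and individually rational, meaning $u_i(c,y)\ge0$ for all $c\in X_i(y)$.

**Objective.** Let $\mathrm{ALG}=\sum_i\mu_{i,a_i}$. Let OPT be the largest value of an allocation with at most one tier per provider and total true cost at most $B$. A mechanism has ratio $r$ if $\mathrm{OPT}\le r\cdot\mathrm{ALG}$ on every profile.

**Design goal.** A mechanism is OSP if, for every node $x$ of provider $i$ and every $c\in X_i(x)$,
$$u_i(c,y)\ge u_i(c,y') \tag{1}$$
whenever $y$ is a leaf below $x$ compatible with $c$, and $y'$ is a leaf below a child of $x$ that $c$ does not choose. This implies dominant-strategy truthfulness.

Let $r^\star(L,\alpha,\xi)$ be the best ratio that deterministic admissible OSP mechanisms can guarantee over all markets with at most $L$ tiers per provider, $\mu_{\min}/\mu_{\max}\ge\alpha$, and $\hat c=\xi B$. Taking $\alpha=0$ leaves the qualities unrestricted.

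## 3 Offline Mechanism and Lower Bound

TIDE (tiered incremental descent) assumes $\xi\le1/2$. Set
$$K=\lfloor(2\xi)^{-1/2}\rfloor,\qquad \varepsilon=1/K,\qquad B'=(1-K\xi)B.$$
Then $\varepsilon\le1$ and $K\xi\le1/2$, and both quantities are $O(\sqrt\xi)$.

**Reserve purchase.** Buy the top tier from each of the $K$ providers with the highest top qualities, paying $\hat c$ to each. If $n\le K$, buy every top tier and stop, which is optimal. Otherwise let $V_0$ be the value bought. Every remaining quality is at most $\varepsilon V_0$. The rest of the auction involves only the remaining providers.

**Menus and queries.** Every tier is *locked*, *deleted* or *pending*. Initially tier 0 is locked at price zero and all other tiers are pending. A provider's tiers are processed from the bottom up. If its highest locked tier is $h$ and its current rate is $\lambda_i$, then a pending tier $\ell$ has the tentative price
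$$p_i(\ell)=p_i(h)+\lambda_i(\mu_{i,\ell}-\mu_{i,h}). \tag{2}$$
Locking the lowest pending tier freezes its price and changes no other price. Deleting it withdraws it permanently.

QUERY$(i)$ asks whether some locked tier gives $i$ at least as much surplus as every pending tier. If so, $i$ *exits* and sells its best locked tier at the frozen price, with ties going to the lowest tier. Otherwise it stays *active*. A provider with no pending tier must exit. Only answers consistent with some type are offered.

The auction tracks two quantities:

- $\Phi$ is $V_0$, plus the qualities sold by exited providers, plus the quality of each active provider's lowest pending tier.
- $H$ is the sum, over providers, of the quality of the highest deleted tier (zero if there is none).

**Algorithm 1** TIDE

```
Require: public order ≺ on provider–tier pairs; parameters κ ≥ 0, β > 0
1: Make the reserve purchase; set V ← V₀ and λᵢ ← β/V for all i
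2: QUERY every remaining provider
3: while some provider is active do
4:    let (i,ℓ) be the ≺-first pending pair of an active provider
5:    if Φ ≤ V then lock (i,ℓ); QUERY(i)
6:    else if H < κV then delete (i,ℓ); QUERY(i)
7:    else if some active j has λⱼ = β/V then
         for the first such j, set λⱼ ← λⱼ/(1+ε); QUERY(j)
8:    else V ← (1+ε)V
```

**Two variants.** Each variant cuts the order $\prec$ into consecutive *blocks*.

- **TIDE-A** orders pairs by tier index, with one block per index. It uses $\kappa=0$ and $\beta=B'/L$.
- **TIDE-B** takes parameters $g>1$ and $\kappa>0$. It orders pairs by quality, breaking ties by tier index. Its blocks are the $J=1+\lfloor\log_g(1/\alpha)\rfloor$ quality ranges $[g^{b-1}\mu_{\min},g^b\mu_{\min})$. It uses $\beta=B'/(\chi J)$, where $\chi=(1+\varepsilon)(1+(g+1)/\kappa)$.

Any remaining ties are broken by provider index.

### 3.1 Theoretical Analysis

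All proofs are in Appendix A.

**Theorem 1.** *For $\hat c\le B/2$, both variants of TIDE are deterministic, admissible and OSP. They use $O(nL+n^2\log n)$ queries.*

**Theorem 2.** *For $\hat c\le B/2$, TIDE-A and TIDE-B have the respective ratios*
$$r_A=1+\frac{(1+\varepsilon)^2L}{1-K\xi},\qquad r_B=1+(1+\varepsilon)(\kappa+1)+\frac{(1+\varepsilon)^2\chi J}{1-K\xi}.$$

Our main result is the matching lower bound.

**Theorem 3.** *Fix $B>0$, $\hat c>0$, and integers $L\ge1$ and $Q\ge40L$. There is a market in which all providers have the same $L$ qualities, with $\alpha=Q^{-3(L-1)}$, such that every deterministic admissible OSP mechanism has ratio at least*
$$L+1-\frac{10L^2}{Q}.$$
*This holds even if costs are known to be nondecreasing in the tier.*

The proof makes the mechanism pay once for each tier. If tier $j$ is the only useful one, ratio $r$ requires spending about $B/(r-1)$ on it. Under OSP, asking these providers about higher tiers commits the mechanism to payments that it cannot later withdraw. We rewind the execution until a small fraction of the providers have revealed nothing about their higher tiers. Those providers then form a much more valuable market for tier $j+1$. All $L$ commitments must fit within one budget.

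**Corollary 1.** *For $0<\xi\le1/2$ and $0<\alpha\le1$, with absolute implied constants,*
$$L+1\le r^\star(L,0,\xi)\le1+(1+O(\sqrt\xi))L,\qquad r^\star(L,\alpha,\xi)=\Theta\Big(\min\Big\{L,\frac{\Lambda}{\ln\Lambda}\Big\}\Big).$$

The loss needs both determinism and obviousness.

**Proposition 1.** *For $\hat c\le B/2$ and any $L$ and $\alpha$:*

*(a) some deterministic, admissible, dominant-strategy truthful mechanism has ratio $e^{1/(1-\xi)}\le e^2$;*

*(b) some distribution over deterministic admissible OSP mechanisms has ratio 147 in expectation.*

We include Proposition 1 to make the separation self-contained, and claim no novelty for its methods. Sampling and VCG computations appear in Neogi et al. (2025), and the sampling method goes back to Bei et al. (2012). Logarithmic potentials appear in Han & Lu (2026) and, as we recall, in recent work on compensation design.

## 4 Online Learning Mechanism

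Suppose now that the round-$t$ qualities lie in $[0,1]$ and are nondecreasing in the tier. They are linear in bounded known features, with a bounded unknown parameter. Each purchased tier reveals its quality with conditionally independent sub-Gaussian noise. The $\gamma$-regret is $R_\gamma(T)=\mathbb E\sum_{t\le T}(\gamma\,\mathrm{OPT}_t-\mathrm{ALG}_t)$.

The learner of Anonymous (2027) passes optimistic, tier-monotone quality estimates to an offline oracle. These estimates do not depend on the current reports. Their Theorem 4 assumes truthful reports and that, in every round, the oracle obtains a $\gamma$ fraction of the optimum for the supplied estimates. It concludes that $R_\gamma(T)=O(\sqrt T\log T)$ when the other problem parameters are fixed. Costs enter its proof only through each round's feasible set and this oracle guarantee. Let TIDE-MC be that learner with TIDE-A as its oracle.

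**Theorem 4.** *Fix $L\ge1$ and $0<\xi\le1/2$. Suppose $\hat c\le\xi B_t$ in every round, and allow costs to vary across rounds.*

*(a) Given any history, the current round of TIDE-MC is admissible and OSP for current-round utility. Under truthful play, $R_\gamma(T)=O(\sqrt T\log T)$ for $\gamma=1/r_A$.*

*(b) For every $\gamma>1/(L+1)$, there is a market in which every deterministic policy that is admissible and OSP in each round has $R_\gamma(T)=\Omega(T)$ on some cost sequence. This holds even with known qualities and no noise.*

The two thresholds meet as $\xi\to0$.

## 5 Conclusion

In markets of small providers, deterministic obviously truthful procurement has optimal ratio $L+1$, so each additional tier costs exactly one. The dependence on the quality range is tight up to a constant factor. For small costs and unrestricted $L$, our proofs place the leading coefficient of $\Lambda/\ln\Lambda$ between $1/3$ and $1$, and we leave its value open. We also leave open whether a bound linear in $L$ holds for the larger class of weakly group-strategyproof mechanisms.

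## A PROOFS

### A.1 Proof of Theorem 1

**Obvious strategyproofness and individual rationality.** Prices never rise, and a locked tier remains available at its frozen price. A provider that truthfully exits receives the highest surplus on its whole current menu, so no other answer can give more. A provider that truthfully stays will receive at least its best currently locked surplus, which is the most that exiting can give. This proves (1). Tier 0 guarantees nonnegative utility. Reserve providers make no moves and are paid at least their costs.

**Invariants.** Before and after every iteration,
$$V\le(1+\varepsilon)\Phi,\qquad H\le(\kappa+1)V,\qquad \lambda_i\in\Big\{\frac\beta V,\frac{\beta}{(1+\varepsilon)V}\Big\}\ \text{ for active } i. \tag{3}$$
The third statement follows from lines 7 and 8. The second holds because a deletion requires $H<\kappa V$ and adds at most $\varepsilon V_0\le V$. The first holds initially because $\Phi\ge V_0$. We check that each line preserves it.

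- Before line 5, provider $i$ strictly prefers some pending tier to every locked tier, because each change to its menu was followed by a query. If it now exits, it therefore chooses the newly locked tier. Whether it exits or stays, $\Phi$ does not fall.
- Lines 6 and 7 start with $\Phi>V$ and change one provider's term. Afterwards $V<\Phi+\varepsilon V_0\le(1+\varepsilon)\Phi$.
- Line 8 starts with $\Phi>V$ and leaves $\Phi$ unchanged.

By (3), $V\le2(n+1)V_0$. Hence line 8 runs $O(K\log n)$ times, where $K<n$. Each rate falls at most once for each value of $V$, and each tier is locked or deleted at most once. This proves termination and the query bound.

**Budget feasibility.** When tier $\ell$ is locked, call $\lambda_i(\mu_{i,\ell}-\mu_{i,h})$ in (2) its *increment*. A provider selling tier $a_i$ is paid the sum of the increments of its locked tiers up to $a_i$. Charge each paid increment to the block of its tier.

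Fix a block in which some lock occurs. Let $V',\Phi'$ be the values just before its first lock, and $V'',\Phi''$ the values just before its last lock. Then $\Phi'\le V'$ and $\Phi''\le V''$. Every lock in the block uses a rate of at most $\beta/V'$.

In TIDE-A, suppose the block has index $\ell$. Every provider with a lock in it was active at the first lock, with lowest pending tier $\ell$. The block is therefore charged at most $\beta\Phi'/V'\le\beta$. The total over all blocks is at most $L\beta=B'$.

In TIDE-B, let $\ell_i$ be provider $i$'s highest tier in the block whose increment is paid, if there is one. Its charges to the block sum to at most $(\beta/V')\mu_{i,\ell_i}$. Its term in $\Phi''$ is at least $\mu_{i,\ell_i}$, whether or not it has exited by then. So the block is charged at most $\beta V''/V'$.

Any tier deleted between the first and last lock lies in this block. Its owner was active at the first lock, and its lowest pending tier at that time also lay in this block. Thus $H$ grows by at most $g\Phi'\le gV'$ during this period, and by (3) it stays at most $(\kappa+1+g)V'$. Line 8 requires $\kappa V\le H$. Consequently
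$$V''\le(1+\varepsilon)\frac{\kappa+1+g}{\kappa}V'=\chi V'.$$
The total over all blocks is at most $J\chi\beta=B'$.

In both variants the reserve purchase costs $B-B'$. □

### A.2 Proof of Theorem 2

Let $V$ be the final target and put $\lambda^\star=\beta/((1+\varepsilon)V)$. By (3), every rate ever used is at least $\lambda^\star$.

Suppose provider $i$ exits with tier $a_i$, and let $\ell>a_i$ be a tier that was not deleted. The provider weakly preferred $a_i$ to $\ell$ at exit. Telescoping (2) gives
$$c_i(\ell)\ge c_i(\ell)-c_i(a_i)\ge p_i(\ell)-p_i(a_i)\ge\lambda^\star(\mu_{i,\ell}-\mu_{i,a_i}).$$
Let $H_i$ be the provider's term in $H$. Every tier $\ell$, including deleted tiers and tiers $\ell\le a_i$, then satisfies
$$\mu_{i,\ell}\le\mu_{i,a_i}+H_i+c_i(\ell)/\lambda^\star.$$
Reserve providers already sell their top tiers. Summing over an optimal allocation yields $\mathrm{OPT}\le\mathrm{ALG}+H+B/\lambda^\star$.

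At termination $\Phi=\mathrm{ALG}$. So (3) gives $B/\lambda^\star\le(1+\varepsilon)^2(B/\beta)\mathrm{ALG}$ and $H\le(1+\varepsilon)(\kappa+1)\mathrm{ALG}$. In TIDE-A, $H=0$. Substituting the two values of $\beta$ proves the theorem. □

### A.3 Proof of Theorem 3

We first show that a type on the boundary of a question is guaranteed almost its best remaining outcome.

**Lemma 1.** *Suppose a node $x$ of an OSP mechanism sends types $c,c'$ of provider $i$ to different children, and $\|c-c'\|_\infty\le\delta$. Then $u_i(c,y)\ge u_i(c,y')-2\delta$ for all leaves $y,y'$ below $x$ such that $y$ is compatible with $c$.*

*Proof.* If $y'$ is not below the child chosen by $c$, apply (1). Otherwise take a leaf $y''$ below $x$ compatible with $c'$. Applying (1) to each type gives
$$u_i(c,y)\ge u_i(c,y'')\ge u_i(c',y'')-\delta\ge u_i(c',y')-\delta\ge u_i(c,y')-2\delta.\qquad\square$$

**The market.** Rescale money so that $B=1$. For a positive integer $N$, define
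$$\mu_j=Q^{3j},\qquad n_j=NQ^{L+1-j},\qquad \tau_j=1/n_j,\qquad W_j=n_j\mu_j$$
for $1\le j\le L$, and let $n_{L+1}=N$. Then $W_{j+1}=Q^2W_j$ for $j<L$. Choose $N$ so large that
$$Q\mu_L/W_1\le\min\{\hat c,1\}. \tag{4}$$
There are $3n_1$ providers, each with qualities $\mu_1,\dots,\mu_L$. Fix a deterministic admissible OSP mechanism with ratio $r\ge1$. We may assume $r\le L+1$, so $16r<Q$.

**The types.** The construction has stages $j=1,\dots,L$. Stage $j$ uses the following types, all of which have cost zero on the tiers below $j$.

| Type | Cost of tier $j$ | Cost of tier $\ell>j$ |
|---|---|---|
| $f$ | $0$ | $\hat c$ |
| $m$ | $\tau_j$ | $\hat c$ |
| $w$ | $0$ | $w(\ell)=\mu_\ell/(QW_j)$ |
| $s^k$, for $j<k\le L$ | $0$ | $2w(k)$ if $\ell\le k$, and $\hat c$ otherwise |

By (4), $\tau_j\le\hat c$. For $k>j$ we also have $w(k)\ge\tau_j$ and $2w(k)\le\min\{\hat c,1/2\}$. So all these vectors are nondecreasing and lie in $[0,\hat c]^L$.

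Put $\delta=1/(2Qn_1)$. Choose a finite grid in $[0,\hat c]$ with gaps at most $\delta$ that contains $0$, $\hat c$, and all entries of these types for all stages. Let $D_j$ be the set of nondecreasing grid vectors that vanish on tiers $1,\dots,j$. The stage-$j$ types $f,w,s^k$ lie in $D_j$, and $m\in D_{j-1}$.

Every $c\in D_j$ is joined to $f$ by a coordinatewise increasing chain in $D_j$ with steps of size at most $\delta$. To obtain it, repeatedly move each coordinate above $j$ to the next grid point until it reaches $\hat c$.

**The induction.** Stage $j$ starts with a node $x_j$ and a *pool* $A_j$ of $3n_j$ providers, with the following properties.

- Every $i\in A_j$ has $X_i(x_j)\supseteq D_{j-1}$.
- Every other provider was *retired* at some stage $h<j$. It has a fixed type $\bar c_i\in X_i(x_j)$ with $\bar c_i(\ell)\ge\mu_\ell/(QW_h)$ for all $\ell>h$.

Initially $x_1$ is the root and the pool contains everyone.

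**Step 1: a trial run.** Descend from $x_j$, with retired providers following their fixed types. Pool providers receive *trial types* along the way and follow them from then on. At a node $x$ belonging to a pool provider $i$ that has no trial type yet, use the first rule that applies.

(a) Suppose that $X_i(x)\supseteq D_j$, that $x$ splits $D_j$, and that for some $k>j$ no leaf below $x$ buys tier $k$ from $i$ at a price of at least $2w(k)$. Assign $s^k$.

(b) Suppose that $x$ separates $f$ from $m$. Assign $f$ if some leaf below $x$ compatible with $m$ buys tier $j$ from $i$. Otherwise assign $m$.

(c) Follow the common child of $f$ and $m$.

The descent stays in the finite subtree reached by grid profiles, so it ends at a leaf $y$. Give each pool provider that is still unassigned the type $f$ if $y$ buys its tier $j$, and the type $m$ otherwise. Both types remain compatible while a provider is unassigned, so the resulting profile reaches $y$.

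Let $F$ be the set of pool providers with trial type $f$, and $S$ the set of those with a trial type $s^k$. At $y$, no provider of trial type $m$ sells tier $j$. By individual rationality, no provider of trial type $s^k$ sells tier $k$. Moreover,
$$u_i(f,y)\ge\tau_j\qquad\text{for all } i\in F. \tag{5}$$
Indeed, if $f$ was assigned at the leaf, then $m$ is compatible with $y$, so the price of tier $j$ is at least $\tau_j$. If $f$ was assigned by rule (b), the leaf named in that rule pays at least $\tau_j$ for tier $j$. By (1), type $f$ then has utility at least $\tau_j$ at *every* compatible leaf below the node of assignment.

Payments are at least utilities, so (5) implies $z_j:=|F|/n_j\le1$.

**Step 2: the set $F$ is large.** We bound the value bought at $y$ in four parts.

- Tier $j$ from the pool contributes at most $(|F|+|S|)\mu_j$.
- Lower tiers from the pool contribute at most $3W_j/Q^3$.
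- Tiers $\ell\le h$ from providers retired at stage $h$ contribute at most $3W_h$. Summing over $h<j$ gives at most $3W_j/(Q^2-1)$.
- Every other purchased tier has quality-to-cost ratio at most $W_j/Q$. For a retired provider this ratio is at most $QW_{j-1}=W_j/Q$. For a tier of cost $\hat c$, use (4). For tier $\ell$ of type $s^k$ with $j<\ell<k$, the ratio is at most $W_j/(2Q^2)$. The purchased tiers have total cost at most 1, so this part contributes at most $W_j/Q$.

Since $Q\ge40$,
$$\mathrm{ALG}\le(|F|+|S|)\mu_j+2W_j/Q\le4W_j. \tag{6}$$
Hence $\mathrm{OPT}\le4rW_j<QW_j/4$.

For a provider of type $s^k$, tier $k$ costs at most $1/2$ and has quality-to-cost ratio $QW_j/2$. If these tiers had total cost above 1, some subset would have cost in $[1/2,1]$ and value at least $QW_j/4$. This is impossible, so they are jointly affordable. Thus $|S|Q^3\mu_j\le\mathrm{OPT}<QW_j/4$, and in particular $|S|\le n_j/Q$.

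At least $n_j$ pool providers therefore have trial type $m$. Buying tier $j$ from $n_j$ of them and from all of $F$ costs exactly 1. So $\mathrm{OPT}\ge(1+z_j)W_j$, while (6) gives $\mathrm{ALG}\le(z_j+3/Q)W_j$. It follows that
$$(r-1)z_j\ge1-3r/Q. \tag{7}$$

**Step 3: rewinding.** Call a pool provider *open* at $x$ if $X_i(x)\supseteq D_j$. All $3n_j$ are open at $x_j$, and each move closes at most one. Let $x_{j+1}$ be the last node on the path from $x_j$ to $y$ at which at least $3n_{j+1}$ are open. Choose $3n_{j+1}$ open providers there as $A_{j+1}$, and discard their trial types.

Retire the rest of the pool. Those outside $F$ keep their trial types, which satisfy the induction hypothesis. For those in $F$ we use the following claim.

**Claim.** *Every $i\in F\setminus A_{j+1}$ has a type $\bar c_i\in X_i(x_{j+1})\cap D_j$ with $\bar c_i\ge w$ whose utility is at least $\tau_j-2\delta$ at every compatible leaf at or below $x_{j+1}$.*

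*Proof.* If $x_{j+1}=y$, take $\bar c_i=f$ and use (5). If rule (b) assigned $f$ to $i$ strictly above $x_{j+1}$, again take $f$ and use the observation after (5).

Assume neither case holds. Exactly $3n_{j+1}$ providers are open at $x_{j+1}$, so $i$ is not open there. Let $x$ be the node, strictly above $x_{j+1}$, at which $D_j$ was first split for $i$. The provider had no trial type at $x$, and rule (a) did not apply because $i\in F$. Hence
$$\text{for every } k>j,\text{ some leaf below } x \text{ buys tier } k \text{ from } i \text{ at a price of at least } 2w(k). \tag{8}$$
Also, every $c\in D_j$ satisfies $c\le f$. So (5) gives
$$u_i(c,y)\ge\tau_j\qquad\text{for all } c\in D_j. \tag{9}$$

*Case 1: $w\notin X_i(x_{j+1})$.* We have $f\in X_i(x_{j+1})$. So the chain from $w$ to $f$ contains consecutive types $c'\notin X_i(x_{j+1})$ and $\bar c_i\in X_i(x_{j+1})$. They were separated at an ancestor of $x_{j+1}$. Apply Lemma 1 at that ancestor, with $y$ as the comparison leaf, and use (9).

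*Case 2: $w\in X_i(x_{j+1})$.* Take $\bar c_i=w$. The set $D_j$ is connected by steps of size at most $\delta$. So some $c\in D_j$ is separated at $x$ from a type within distance $\delta$.

Consider any profile $(w,c_{-i})$ reaching $x_{j+1}$. The profile $(c,c_{-i})$ reaches $x$. Suppose that its leaf buys tier $k\ge0$ from $i$ at price $p$.

- If $k\le j$, then $c(k)=w(k)=0$. Lemma 1 and (9) give $p-w(k)\ge\tau_j-2\delta$.
- If $k>j$, compare with the leaf in (8). Lemma 1 gives $p\ge2w(k)-2\delta$. Hence $p-w(k)\ge w(k)-2\delta\ge\tau_j-2\delta$.

In either case, type $w$ can obtain at least $\tau_j-2\delta$ by imitating $c$. By truthfulness, it obtains at least this much by playing honestly. □

This establishes the induction hypothesis for the next stage. Now consider any profile that reaches $x_{j+1}$ and gives retired providers their fixed types. By the Claim, the providers retired at stage $j$ are together paid at least
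$$(|F|-3n_{j+1})(\tau_j-2\delta)\ge z_j-3/Q-2\delta n_j\ge z_j-4/Q. \tag{10}$$

**Step 4: adding the commitments.** After stage $L$, give every retired provider its fixed type, and give the zero cost vector to the providers in $A_{L+1}$. This single profile passes through all of $x_1,\dots,x_{L+1}$. The groups retired at different stages are disjoint. So (10) and budget feasibility give $\sum_jz_j\le1+4L/Q$. Summing (7) over the stages,
$$(r-1)(1+4L/Q)\ge L(1-3r/Q).$$
Finally, $r\le2L$ and $r-1\le L$ imply
$$r-1\ge L-\frac{3rL+4L(r-1)}{Q}\ge L-\frac{10L^2}{Q}.\qquad\square$$

### A.4 Proof of Corollary 1

The first statement follows from TIDE-A and from Theorem 3 with $Q\to\infty$.

For the upper bound in the second statement, $r_A\le1+8L$. For large $\Lambda$, run TIDE-B with $\kappa=\Lambda/\ln^2\Lambda$ and $g=\Lambda/\ln^3\Lambda$. Then $J\le(1+o(1))\Lambda/\ln\Lambda$ and $\chi=(1+o(1))(1+\varepsilon)$, so
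$$r_B\le(1+O(\sqrt\xi)+o(1))\,\Lambda/\ln\Lambda.$$
For bounded $\Lambda$, the choice $g=2$, $\kappa=1$ gives a constant ratio.

For the lower bound, put $Q=\lceil40\Lambda\rceil$ and $L'=\min\{L,\lfloor\Lambda/(3\ln Q)\rfloor\}$. If $L'=0$, then $\Lambda$ is bounded and the trivial bound $r^\star\ge1$ suffices. Otherwise $\Lambda=\ln(1/\alpha)$, $Q\ge40L'$ and $Q^{-3(L'-1)}\ge\alpha$. Theorem 3 with $L'$ tiers gives
$$r^\star\ge1+L'(1-10L'/Q)\ge1+3L'/4,$$
which has the required order. For unrestricted $L$, the middle expression is $(1/3-o(1))\Lambda/\ln\Lambda$. □

### A.5 Proof of Proposition 1

Both mechanisms first buy a tier of highest quality, $V_0$, at price $\hat c$. Let $v(a)$ and $c(a)$ denote the value and cost of an allocation $a$ to the other providers.

**(a)** Put $\beta=B-\hat c$. Choose $a$ to maximize $\beta\ln(V_0+v(a))-c(a)$, with fixed tie-breaking. Let $\Psi$ be the maximum, and let $\Psi_{-i}$ be the maximum subject to $a_i=0$. The VCG payments $p_i=c_i(a_i)+\Psi-\Psi_{-i}$ are truthful and individually rational, and they vanish for unselected providers.

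Removing a selected provider $i$ from $a$ gives a lower bound on $\Psi_{-i}$. Since $\mu_{i,a_i}\le V_0$,
$$p_i\le\beta\ln\frac{V_0+v(a)}{V_0+v(a)-\mu_{i,a_i}}\le\beta\,\frac{\mu_{i,a_i}}{v(a)}.$$
These payments sum to at most $\beta$. Comparing with an optimal allocation gives $\beta\ln\mathrm{ALG}\ge\Psi\ge\beta\ln\mathrm{OPT}-B$, which is the stated ratio.

**(b)** Sample each remaining provider independently with probability $1/2$. Sampled providers report their costs and sell nothing. Let $Z$ be the larger of $32V_0$ and the sample's optimum at budget $B$. Set $\lambda=8B/Z$.

Offer the unsampled providers the menus $(\lambda\mu_{i,\ell})_\ell$ in a fixed order. Stop once more than $B/4$ has been spent on them. Every price is at most $B/4$, so total spending is at most $\hat c+B/2\le B$. Each choice from a menu is final, so the mechanism is admissible and OSP for every sample.

Let $U$ be the optimum over the remaining providers, so that $\mathrm{OPT}\le V_0+U$. If $U<32V_0$, the ratio is at most 33. Otherwise fix an allocation attaining $U$. The value of its sampled part has mean $U/2$ and variance at most $UV_0/4\le U^2/128$. By Chebyshev's inequality, with probability at least $7/8$ both parts have value at least $U/4$. On this event $U/4\le Z\le U$, and there are two cases.

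- If the spending threshold is crossed, the menus buy value at least $B/(4\lambda)\ge U/128$.
- Otherwise every unsampled provider chooses a tier $a_i$ with $\lambda\mu_{i,a_i}\ge\lambda\mu_{i,\ell}-c_i(\ell)$ for all $\ell$. The menus then buy value at least $U/4-B/\lambda\ge U/8$.

Thus $\mathbb E[\mathrm{ALG}]\ge V_0+7U/1024\ge\mathrm{OPT}/147$. □

### A.6 Proof of Theorem 4

**(a)** The estimates are fixed before the round's first query and are nondecreasing in the tier. Discard the tiers with estimate zero, and run TIDE-A with cost cap $\xi B_t$. Theorem 1 gives the incentive and budget properties. Theorem 2 gives the oracle guarantee with $\gamma=1/r_A$ in every round. The regret theorem quoted in Section 4 now applies.

**(b)** Choose $r_0$ with $1/\gamma<r_0<L+1$, and choose $Q$ so that the bound of Theorem 3 exceeds $r_0$. Use that market in every round, with $\hat c=\xi B$ and with the qualities rescaled so that $\mu_L=1$.

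After any history, some cost profile makes the current mechanism satisfy $\mathrm{ALG}_t<\mathrm{OPT}_t/r_0$. The policy and the rewards are deterministic, so a sequence of such profiles can be fixed in advance. A top tier is always affordable, so $\mathrm{OPT}_t\ge1$. Therefore $R_\gamma(T)\ge(\gamma-1/r_0)T$. □
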